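# The Radius of a Neural Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shilton, Gupta, Rana and Venkatesh (2023) seek to go beyond the neural tangent kernel (NTK) by writing the change in a network under a finite weight-step exactly, as an inner product of two square-summable feature maps. We determine how long the step can be. Consider a tanh network of fixed depth $D$ at LeCun initialisation, with width $H\to\infty$ and inputs on the unit sphere of $\mathbb R^n$, where $\log H\ll n\le H^{o(1)}$. We prove that there is a sharp threshold $R_\star$ in the Euclidean length of the step. Below it there is an exact representation whose norms are bounded independently of $H$ and $n$. Above it, the product of the norms is at least $e^{cn}$ for every choice of feature maps. The threshold is an explicit function of the layerwise NTKs at complex arguments. It is bounded below uniformly in depth and never exceeds $\pi/2$. The original feature maps already diverge at length $H^{-(D-2)/2}\log H$. If the network has biases, $R_\star$ strictly exceeds the radius of convergence of its Taylor series.

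## 1 Introduction

The neural tangent kernel describes a wide network through the first-order effect of a change in its weights (Jacot et al., 2018; Arora et al., 2019). This makes kernel methods available for the study of training, at the cost of an approximation error.

Shilton et al. (2023) remove the error. They expand every activation in a power series and obtain
$$f_\Delta(x;w)=\langle\Phi(x),\Psi(w)\rangle, \tag{1}$$
where $f_\Delta(x;w)$ is the change in the output at $x$ caused by the weight-step $w$. The identity holds in a finite *neural neighbourhood* of the initial weights. Their kernels, regulariser and Rademacher bound all depend on the Frobenius norms of $\Phi$ and $\Psi$ in this neighbourhood.

The reach of the theory is therefore set by the size of the neighbourhood. They give sufficient conditions on the step, and leave open both the effect of depth and the use of expansions other than power series. It has been unclear whether better feature maps could cover much longer steps.

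We settle this for wide tanh networks at LeCun initialisation. Let $\Theta^{[j]}$ be the limiting NTK of a pre-activation in layer $j$, as a function of the inner product of the inputs. Then (1) is possible with bounded norms for steps up to any length below
$$R_\star=\frac{\pi}{\sqrt{2\max_j\max_{u\in\mathbb C,\,|u|\le1}\big(\Theta^{[j]}(1)-\operatorname{Re}\Theta^{[j]}(u)\big)}}, \tag{2}$$
and requires exponentially large norms for any length above it. So the original neighbourhood can be enlarged by a factor of roughly $H^{(D-2)/2}$ or more. The largest possible neighbourhood, however, still lies inside the region where the NTK linearisation is accurate.

## 2 Related Work

Power series have long been used to place neural networks in kernel spaces. Shalev-Shwartz et al. (2011) treat a single neuron, and Zhang et al. (2016) treat deep networks with $\ell_1$-bounded weights. Vardi et al. (2022) combine power series with spectral norms, and Bai and Lee (2019) study finite-order expansions about the initialisation. Shilton et al. (2024) give a second local Hilbert-space model, based on Hermite expansions, again under sufficient conditions on the step.

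Lower bounds on the approximation of neurons by kernels appear in Daniely et al. (2014), Yehudai and Shamir (2019) and Kamath et al. (2020). Closest to our setting, Wu and Long (2022) show that smooth neurons are well approximated by linear methods when their weights are bounded, and suffer a curse of dimensionality when their weights are polynomially large. Schölpple and Steinwart (2023) give obstructions to exact embedding in a reproducing kernel Hilbert space. For a single neuron, the threshold $\pi/2$ is essentially a consequence of the theorem of Schoenberg (1942), and we do not claim it as new. We know of no earlier sharp threshold for a deep network.

Our proofs borrow three ideas. Liu et al. (2020) observed that the Hessian of a wide network is small in operator norm. The isoperimetric argument in Lemma 10 comes from the theory of Gaussian chaos (Arcones and Giné, 1993). The passage from spherical harmonics to power series in the lower bound follows Schoenberg.

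## 3 Notations

Let $\mathbb N_D=\{0,\dots,D-1\}$ and $i=\sqrt{-1}$. Layers are indexed by $j,l\in\mathbb N_D$ and neurons by $k\in\mathbb N_H$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\odot$ for the entrywise product. Inner products extend bilinearly to complex vectors. For a homogeneous polynomial $p(x)=\langle T,x^{\otimes m}\rangle$ with $T$ symmetric, $\|p\|_F=\|T\|_F$.

Limits are taken as $H\to\infty$, and *with high probability* means with probability tending to $1$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as the depth, bias scale and radius, but never on $H$ or $n$.

## 4 Background

The quality of a representation (1) is measured by a standard factorisation norm.

**Definition 1.** For a function $K(a,b)$ of two variables, $\gamma(K)$ is the infimum of $\sup_a\|\Phi(a)\|\,\sup_b\|\Psi(b)\|$ over all Hilbert spaces and all maps with $K(a,b)=\langle\Phi(a),\Psi(b)\rangle$.

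This is the Schur multiplier norm (Pisier, 2001, Chapter 5). It is complete and satisfies $\gamma(KK')\le\gamma(K)\gamma(K')$ for pointwise products. On functions of one variable it equals the supremum norm. For real $K$, real and complex Hilbert spaces give the same value.

Shilton et al. (2023) use the language of reproducing kernel Banach spaces, but both of their feature spaces carry the Frobenius norm, so Definition 1 covers their construction. Some restriction on the norms is necessary, since every bounded $K$ is trivially a pairing between $\ell_1$ and $\ell_\infty$.

## 5 Setup and Assumptions

Let $\tau=\tanh$. The network is
$$h^{[0]}=x,\qquad z^{[j]}=W^{[j]}h^{[j]}+\alpha b^{[j]}\in\mathbb R^H,\qquad h^{[j+1]}=\frac{\tau(z^{[j]})}{\sqrt H},\qquad f=\tau\big(z_0^{[D-1]}\big).$$
This is one output coordinate of the network of Shilton et al. (2023), with equal widths and input $\sqrt H\,x$. We assume:

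1. Architecture: the depth $D\ge1$ and bias scale $\alpha\ge0$ are fixed.
2. Input space: $\mathbb X$ is the unit sphere of $\mathbb R^n$, with its uniform probability measure.
3. Dimension: $n/\log H\to\infty$ and $n=H^{o(1)}$.
4. Initialisation: the initial weights and biases $W_{\mathcal O}$ are independent $\mathcal N(0,1)$ variables.

A weight-step $w=(W_\Delta^{[j]},b_\Delta^{[j]})_j$ has Euclidean length $\|w\|$. We write $f(x;w)$ for the output at $W_{\mathcal O}+w$, and $f_\Delta(x;w)=f(x;w)-f(x;0)$. Our object of study is
$$\Gamma(R)=\gamma\big(f_\Delta\text{ restricted to }\mathbb X\times\{\|w\|\le R\}\big).$$
The feature maps may depend arbitrarily on $W_{\mathcal O}$.

### 5.1 Layerwise Tangent Kernels

Let $\Sigma^{[0]}(t)=\Theta^{[0]}(t)=t+\alpha^2$. For $j\ge1$, let $(Z,Z')$ be centred Gaussian with variances $\Sigma^{[j-1]}(1)$ and covariance $\Sigma^{[j-1]}(t)$, and set
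$$\Sigma^{[j]}=\mathbb E\,\tau(Z)\tau(Z')+\alpha^2,\qquad \dot\Sigma^{[j]}=\mathbb E\,\tau'(Z)\tau'(Z'),\qquad \Theta^{[j]}=\Sigma^{[j]}+\dot\Sigma^{[j]}\Theta^{[j-1]}.$$
Hermite expansion gives $\Theta^{[j]}(t)=\sum_m a_m^{[j]}t^m$ with nonnegative, summable coefficients (Daniely et al., 2016). Thus $\Theta^{[j]}$ extends to the closed unit disc. Define
$$V^{[j]}=\max_{|u|\le1}\tfrac12\big(\Theta^{[j]}(1)-\operatorname{Re}\Theta^{[j]}(u)\big)=\max_{\theta\in\mathbb R}\sum_m a_m^{[j]}\sin^2m\theta,$$
where the second equality is the maximum principle. Our two radii are
$$R_{\rm T}=\frac{\pi}{2\sqrt{\max_j\Theta^{[j]}(1)}},\qquad R_\star=\frac{\pi}{2\sqrt{\max_jV^{[j]}}}.$$

## 6 Analysis of the Neighbourhood

We first find where power series stop converging. We then construct a representation that reaches $R_\star$, and show that none with moderate norms reaches further. Proofs are in the appendices.

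### 6.1 Contribution 1: The Reach of Power Series

The feature maps of Shilton et al. (2023) contain free parameters, called scale factors and shadow weights. No choice of them gives a neighbourhood of constant size.

**Theorem 1.** *Each of the following holds with high probability.*

*(a) Let $D\ge3$ and fix an input $x$. For every $R\ge H^{-(D-2)/2}\log H$ there is a step $w$ of length $R$ for which no scale factors and shadow weights make both of their feature vectors $\Phi(x)$ and $\Psi(w)$ square-summable.*

*(b) For fixed $R<R_{\rm T}$, the Taylor series of $\lambda\mapsto f(x;\lambda w)$ converges at $\lambda=1$ for all $x\in\mathbb X$ and $\|w\|\le R$. For fixed $R>R_{\rm T}$, it diverges for some such $x$ and real $w$.*

The gap between (a) and (b) arises because their feature maps give each path through the network its own coordinate. This discards the cancellation between Gaussian weights and loses a factor $\sqrt H$ per layer.

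### 6.2 Contribution 2: An Exact Representation up to $R_\star$

**Theorem 2.** *Let $R<R_\star$. There is a constant $C=C(D,\alpha,R)$ such that, with high probability, there are Hilbert-space feature maps with*
$$f_\Delta(x;w)=\langle\Phi(x),\Psi(w)\rangle,\qquad \|\Phi(x)\|\le C,\qquad \|\Psi(w)\|\le\|w\|$$
*for all $x\in\mathbb X$ and $\|w\|\le R$. In particular $\Gamma(R)\le CR$.*

The proof uses the Fourier transform of $\tau''$, which decays at the exponential rate $\pi/2$. It suffices to show that $\gamma(e^{i\xi z_\Delta})$ grows at a smaller rate in $|\xi|$, where $z_\Delta$ is the change in a pre-activation. The part of $z_\Delta$ that is linear in $w$ contributes the rate $R\sqrt{V^{[j]}}$. The nonlinear part need not be small in the norm $\gamma$. Its high powers are small, however, so it contributes an arbitrarily small rate.

### 6.3 Contribution 3: A Lower Bound for All Feature Maps

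**Theorem 3.** *Let $R>R_\star$. There is a constant $c=c(D,\alpha,R)>0$ such that, with high probability,*
$$\Gamma(R)\ge e^{cn}.$$

We build steps $w(y)$, indexed by inputs $y$, that move one neuron by a prescribed polynomial in $\langle x,y\rangle$ and leave every other neuron almost fixed. The polynomial reaches a pole of tanh inside the unit disc. A Hilbert factorisation with small norms would force the averaged response to be nearly holomorphic in that disc.

The dependence of the threshold on depth and bias is as follows.

**Proposition 4.** *For every depth,*
$$\frac{\pi}{2\sqrt{2+3\alpha^2}}\le R_{\rm T}\le R_\star\le\frac\pi2 .$$
*If $\alpha=0$ then $R_{\rm T}=R_\star=\pi/2$. If $\alpha>0$ then $R_{\rm T}<R_\star$. If $D\ge2$ and $\alpha\ge1$, then $R_{\rm T}\asymp\alpha^{-1}$ and $R_\star\asymp\alpha^{-1/2}$, with absolute constants.*

Note that:

- The lower bound exceeds every polynomial in the number of parameters. Restricting the inputs to a subsphere shows that this remains true without the assumption $n=H^{o(1)}$.
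- The Taylor radius is optimal exactly when there are no biases. With biases, it can fall short by an arbitrarily large factor.
- For real steps of any fixed length, every pre-activation is within $O(H^{-1/5})$ of its linearisation (Lemma 7). Bounded exact representations therefore cease to exist while the tangent model is still accurate.

## 7 Application - Rademacher Complexity

For a class $\mathcal G$, an input distribution and independent signs $\epsilon_a$, let $\mathcal R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|N^{-1}\sum_{a=1}^N\epsilon_ag(x_a)|$. Let $\mathcal F_s$ be the class of changes $f_\Delta$ produced by training paths of total length at most $s$, with any number of iterations.

**Corollary 5.** *Let $R<R_\star$. With high probability, $\mathcal R_N(\mathcal F_s)\le Cs/\sqrt N$ for all $s\le R$, all $N$ and all distributions on $\mathbb X$.*

*Proof.* By Theorem 2 and Cauchy–Schwarz, the complexity is at most $sN^{-1}\mathbb E\|\sum_a\epsilon_a\Phi(x_a)\|\le Cs/\sqrt N$. ∎

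This is the argument of Shilton et al. (2023), applied to feature maps that are fixed before the data are seen. The best bound it can give on a ball of radius $R$ is $\Gamma(R)/\sqrt N$. By Theorem 3, for $R>R_\star$ that bound is vacuous until $N$ is exponential in $n$. This is a limit of the method: other techniques give generalisation bounds on larger balls (Daniely and Granot, 2019).

## 8 Conclusions and Future Directions

We have found the radius of the largest ball on which a wide random tanh network has an exact representation with bounded Hilbert-space feature maps. The radius is given by (2), does not shrink to zero with width or depth, and cannot be improved by any choice of features.

Several questions remain. We do not treat $R=R_\star$, or track how the constants $C$ and $c$ depend on depth. Theorem 2 uses $n=H^{o(1)}$, and the threshold may be smaller when $n$ is comparable to $H$. It would also be useful to know the threshold for the steps that gradient descent takes on a given distribution.

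## A Derivations and Preliminaries

### A.1 The Effect of a Weight-Step

From now on $z^{[j]}$ and $h^{[j]}$ denote values at $W_{\mathcal O}$, and $z_\Delta^{[j]}$ is the change due to $w$. Put $U^{[j]}=W_{\mathcal O}^{[j]}/\sqrt H$ and
$$e^{[j]}=W_\Delta^{[j]}h^{[j]}+\alpha b_\Delta^{[j]},\qquad \tau_\Delta^{[j]}=\tau(z^{[j]}+z_\Delta^{[j]})-\tau(z^{[j]}),\qquad r^{[j]}=\tau_\Delta^{[j]}-\tau'(z^{[j]})\odot z_\Delta^{[j]}.$$
Then $z_\Delta^{[0]}=e^{[0]}$, and for $j\ge1$,
$$z_\Delta^{[j]}=e^{[j]}+\big(U^{[j]}+H^{-1/2}W_\Delta^{[j]}\big)\tau_\Delta^{[j-1]}. \tag{3}$$

Define the Jacobians $J^{[l,l]}=I$ and $J^{[j,l]}=U^{[j]}\operatorname{diag}(\tau'(z^{[j-1]}))J^{[j-1,l]}$. Let $g_k^{[j]}(x)$ be the gradient of $z_k^{[j]}$ with respect to all parameters. Unrolling (3) gives
$$z_{\Delta k}^{[j]}=\langle g_k^{[j]}(x),w\rangle+\sum_{l=1}^j\big(J^{[j,l]}U^{[l]}r^{[l-1]}\big)_k+\sum_{l=1}^jH^{-1/2}\big(J^{[j,l]}W_\Delta^{[l]}\tau_\Delta^{[l-1]}\big)_k. \tag{4}$$

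### A.2 Properties of the Initialisation

Let $\delta=H^{-1/5}$, and let $\mathbb 1$ denote the indicator of $(j,k)=(j',k')$.

**Lemma 6.** *With high probability, the following hold for all $x,y\in\mathbb X$ and all indices, where $t=\langle x,y\rangle$.*

1. $\|U^{[j]}\|\le3$.
2. $|\langle h^{[j]}(x),h^{[j]}(y)\rangle+\alpha^2-\Sigma^{[j]}(t)|\le\delta$.
3. *For $1\le l\le j$, every entry of $J^{[j,l]}(x)U^{[l]}$ has modulus at most $\delta$.*
4. $\big|\big(J^{[j,l]}(x)J^{[j',l]}(y)^{\rm T}\big)_{kk'}-\mathbb 1\prod_{l<l'\le j}\dot\Sigma^{[l']}(t)\big|\le\delta$.
5. $|\langle g_k^{[j]}(x),g_{k'}^{[j']}(y)\rangle-\mathbb 1\,\Theta^{[j]}(t)|\le\delta$.

*Proof.* We use standard concentration inequalities (Vershynin, 2018). Item 1 fails with probability $O(e^{-cH})$. Fix $x,y$ and reveal the layers in order. We prove the other items with error $O(H^{-1/4})$ and failure probability $O(e^{-c\sqrt H})$.

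Given the earlier layers, the pairs $(z_k^{[j]}(x),z_k^{[j]}(y))$ are independent centred Gaussians whose covariance entries have the form $\langle h^{[j]},h^{[j]}\rangle+\alpha^2$. For $\phi\in\{\tau,\tau'\}$, the mean $\mathbb E\,\phi(Z)\phi(Z')$ is Lipschitz in the covariance matrix, by Gaussian interpolation. Hoeffding's inequality and induction give item 2, together with
$$\frac1H\sum_k\tau'(z_k^{[j-1]}(x))\,\tau'(z_k^{[j-1]}(y))=\dot\Sigma^{[j]}(t)+O(H^{-1/4}). \tag{5}$$

The matrices in item 3, and in item 4 with $j>j'$, have the form $U^{[j]}A$. Here $A$ depends only on earlier layers and $\|A\|\le C$. Their entries are thus conditionally centred Gaussians of variance $O(1/H)$. The case $j<j'$ is symmetric, and $j=j'=l$ is trivial.

For $j=j'>l$, the matrix in item 4 is $U^{[j]}AU^{[j]\rm T}$, where
$$A=\operatorname{diag}(\tau'(z^{[j-1]}(x)))\,J^{[j-1,l]}(x)J^{[j-1,l]}(y)^{\rm T}\operatorname{diag}(\tau'(z^{[j-1]}(y))).$$
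By the Hanson–Wright inequality, its entries are $\mathbb 1\operatorname{Tr}(A)/H+O(H^{-1/4})$. Induction and (5) evaluate the trace. Item 5 follows from items 2 and 4 and the identity
$$\langle g_k^{[j]}(x),g_{k'}^{[j']}(y)\rangle=\sum_{l\le\min(j,j')}\big(\langle h^{[l]}(x),h^{[l]}(y)\rangle+\alpha^2\big)\big(J^{[j,l]}(x)J^{[j',l]}(y)^{\rm T}\big)_{kk'}.$$

Under item 1, all these quantities are $H^{O(1)}$-Lipschitz in $(x,y)$. A union bound over a net of size $e^{O(n\log H)}$ completes the proof. ∎

We assume the conclusions of Lemma 6 from here on, and take $H$ large. The same formulas define the network for complex steps, provided no neuron meets a pole of tanh.

**Lemma 7.** *Fix $K,\eta>0$. Let $w$ be a complex step with $\|w\|\le K$. Suppose every $z_k^{[j]}(x)+\langle g_k^{[j]}(x),w\rangle$ is at distance at least $\eta$ from the poles of tanh. Then the network is holomorphic near $w$, and*
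$$|z_{\Delta k}^{[j]}-\langle g_k^{[j]}(x),w\rangle|\le C\delta\qquad\text{for all }j,k.$$

*Proof.* Suppose the estimate holds below layer $j$. The pre-activations in those layers are then at distance at least $\eta/2$ from the poles, where tanh is bounded. Hence $|\tau_\Delta|\le C|z_\Delta|$ and $|r|\le C|z_\Delta|^2$ entrywise. (Use Taylor's theorem if $|z_\Delta|\le1$, and boundedness otherwise.)

By (3), $\|z_\Delta^{[l]}\|$, $\|\tau_\Delta^{[l]}\|$ and $\|r^{[l]}\|_1$ are at most $C$ for $l<j$. Now (4) and Lemma 6(3) give the estimate in layer $j$. No neuron meets a pole, so the network is holomorphic near $w$. ∎

**Lemma 8.** *Fix a layer $j$ and a nonempty open interval $I_0$. With high probability, the inputs satisfying $z_0^{[j]}(x)\in I_0$ and $|z_0^{[D-1]}(x)|\le\log H$ have measure at least $1/(2\log H)$.*

*Proof.* Let $\mu$ be the measure of the inputs satisfying the first condition. Draw a fixed number $\nu$ of independent uniform inputs. Their pairwise inner products tend to $0$ in probability. By Lemma 6(2), their values of $z_0^{[j]}$ converge in law to
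$$\sqrt{\Sigma^{[j]}(0)}\,Z_0+\sqrt{\Sigma^{[j]}(1)-\Sigma^{[j]}(0)}\,Z_a,\qquad a=1,\dots,\nu,$$
with independent standard Gaussians $Z_0,\dots,Z_\nu$. Since $\tau$ is injective, $\Sigma^{[j]}(1)>\Sigma^{[j]}(0)$ by induction.

The limiting probability that some value lies in $I_0$ therefore tends to $1$ as $\nu\to\infty$. At finite $H$ this probability is at most $\mathbb P(\mu\ge1/\log H)+\nu/\log H$. Hence $\mu\ge1/\log H$ with high probability.

The inputs violating the second condition have expected measure at most $(1+\alpha^2)/\log^2H$. Markov's inequality finishes the proof. ∎

### A.3 Spherical Harmonics

We use the following facts (Atkinson and Han, 2012, Chapter 2). The projection onto harmonics of degree $m$ is
$$\Pi_mu(x)=d_m\int P_m(\langle x,y\rangle)u(y)\,dy,$$
where $d_m\sim n^m/m!$ and $|P_m|\le P_m(1)=1$ on $[-1,1]$. The Gegenbauer polynomials $P_m$ satisfy Laplace's formula
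$$P_m(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,Y\big)^m, \tag{6}$$
where $Y\in[-1,1]$ has density proportional to $(1-Y^2)^{(n-4)/2}$.

For a harmonic homogeneous polynomial $p$ of degree $m$, the Gaussian mean of $p^2$ is $m!\|p\|_F^2$. Polar coordinates give
$$\|p\|_F^2=\frac{n(n+2)\cdots(n+2m-2)}{m!}\int_{\mathbb X}p^2=(1+o(1))\,d_m\int_{\mathbb X}p^2. \tag{7}$$

By (6), $P_m(t)\to t^m$ coefficientwise. Each power of $t$ is positive definite on the sphere, and so is a convex combination of the $P_m$. Dominated convergence then gives $\Theta^{[j]}=\sum_m\hat a_mP_m$ with $\hat a_m\to a_m^{[j]}$.

Since $d_md_{m'}\delta\to0$ for fixed $m,m'$, projecting Lemma 6(5) gives, uniformly,
$$\begin{aligned}\langle g_{k'}^{[j']}(x),\Pi_mg_k^{[j]}(y)\rangle&=\mathbb 1\,a_m^{[j]}\langle x,y\rangle^m+o(1),\\ \langle\Pi_{m'}g_k^{[j]}(x),\Pi_mg_k^{[j]}(y)\rangle&=1_{m=m'}\,a_m^{[j]}\langle x,y\rangle^m+o(1).\end{aligned} \tag{8}$$

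## B Construction of the Representation

In this appendix $\gamma$ is applied to functions whose first variable is the pair $(x,k)$ and whose second variable is a real step with $\|w\|\le R$.

### B.1 The Nonlinear Terms

**Lemma 9.** *Let $Q=\langle\Psi(w),A(x,k)\Psi'(w)\rangle$, where $\|\Psi\|,\|\Psi'\|\le1$, $\|A\|_F\le K$ and $\|A\|\le\varepsilon/2$. Then for real $\xi$,*
$$\gamma(e^{i\xi Q})\le e^{K^2/\varepsilon^2}e^{\varepsilon|\xi|}.$$

*Proof.* Let $A_\nu$ be the restriction of $A^{\otimes\nu}$ to symmetric tensors. Then $Q^\nu$ is the Frobenius inner product of $A_\nu$ with $\Psi^{\otimes\nu}\otimes\Psi'^{\otimes\nu}$. Hence $\gamma(Q^\nu)\le\sup\|A_\nu\|_F$.

The singular values of $A_\nu$ are the monomials of degree $\nu$ in the singular values $\sigma_a$ of $A$, each monomial occurring once. So
$$\sum_{\nu\ge0}\varepsilon^{-2\nu}\|A_\nu\|_F^2=\prod_a(1-\sigma_a^2/\varepsilon^2)^{-1}\le e^{2K^2/\varepsilon^2}.$$
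Thus $\gamma(Q^\nu)\le e^{K^2/\varepsilon^2}\varepsilon^\nu$, and we sum the exponential series. ∎

### B.2 The Linear Term

**Lemma 10.** *Fix $M,K,\varepsilon$. There are $C$ and $q<1$, independent of $n$, with the following property. Let $p=\sum_{m\le M}\langle T_m,x^{\otimes m}\rangle$, with $T_m$ symmetric and $\|T_m\|_F\le K$. Suppose $|\operatorname{Im}p|\le v$ on the unit ball of $\mathbb C^n$. Then for real $\xi$, the homogeneous parts $F_\nu$ of $e^{i\xi p}$ satisfy*
$$\|F_\nu\|_F\le Cq^\nu e^{(v+\varepsilon)|\xi|}.$$

*Proof.* Let $Z$ be a standard complex Gaussian vector. Contracting a symmetric tensor $T$ with $a$ copies of $Z$ gives
$$\mathbb E\|T[Z^{\otimes a}]\|_F^2=a!\,\|T\|_F^2. \tag{9}$$
So for some $C_1=C_1(M,K)$, the closed set
$$S=\{\zeta:\|T_m[\zeta^{\otimes a}]\|_F\le C_1\text{ for all }a\le m\le M\}$$
has probability at least $1/2$. Write $Z=\zeta+u$, with $\zeta\in S$ and $\|u\|=d=\operatorname{dist}(Z,S)$. Gaussian isoperimetry (Borell, 1975) gives $\mathbb P(d>s)\le e^{-s^2}$, so $\mathbb E\,d^{2\nu}\le\nu!$.

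Let $0<\eta<1/2$ and $|\lambda|=(1+\eta)/(d+1/\eta)$. Then $|\lambda|\le2\eta$ and $\|\lambda u\|\le1+\eta$. Expand $p(\lambda\zeta+\lambda u)$ binomially. Every term containing $\zeta$ is $O(\eta)$ by the definition of $S$. Rescaling $\lambda u$ by $1/(1+\eta)$ also changes $p$ by $O(\eta)$. Hence
$$\big|p(\lambda Z)-p\big(\lambda u/(1+\eta)\big)\big|\le C(M,K)\,\eta.$$

Fix $\eta$ so that this is at most $\varepsilon$. Cauchy's estimate in $\lambda$ gives
$$|F_\nu(Z)|\le e^{(v+\varepsilon)|\xi|}\Big(\frac{d+1/\eta}{1+\eta}\Big)^\nu.$$
This settles $\nu=0$. For $\nu\ge1$, (9) and Minkowski's inequality give
$$\|F_\nu\|_F\le e^{(v+\varepsilon)|\xi|}\Big(\frac{1+\eta^{-1}(\nu!)^{-1/(2\nu)}}{1+\eta}\Big)^\nu.$$
The claim follows with $q=1/(1+\eta/2)$. ∎

**Lemma 11.** *Fix $j$ and $\varepsilon>0$, and let $L=\langle g_k^{[j]}(x),w\rangle$. Then for real $\xi$,*
$$\gamma(e^{i\xi L})\le C\exp\big((R\sqrt{V^{[j]}}+\varepsilon)|\xi|\big).$$

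*Proof.* We drop the index $j$. It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$.

*Truncation.* Let $p_k(x)=\sum_{m\le M}\langle\Pi_mg_k(x),w\rangle$. By (8),
$$\Big\|g_k(x)-\sum_{m\le M}\Pi_mg_k(x)\Big\|^2=\sum_{m>M}a_m+o(1).$$
Fix $M$ so that $\gamma(L-p)\le\varepsilon$. Then $\gamma(e^{i\xi L})\le e^{\varepsilon|\xi|}\gamma(e^{i\xi p})$.

*One neuron.* Write $p_k=\sum_{m\le M}\langle T_{k,m},x^{\otimes m}\rangle$ as a sum of harmonic homogeneous polynomials, and define $B_kw=(T_{k,m})_{m\le M}$. The integral operator with kernel $\langle g_k(x),g_{k'}(y)\rangle$ is within $\delta$ in norm of $1_{k=k'}\sum_m(\hat a_m/d_m)\Pi_m$. So (7) gives
$$B_kB_k^*=\bigoplus_{m\le M}a_mI+o(1),\qquad \|B_kB_{k'}^*\|\le Cn^M\delta\le H^{-1/6}\quad(k\ne k'). \tag{10}$$
For any fixed $\varepsilon'>0$, it follows that $\sum_m\|T_{k,m}\|_F^2/(a_m+\varepsilon')\le R^2$.

Let $\zeta$ lie in the complex unit ball and put $u=\langle\zeta,\zeta\rangle$, so that $|u|\le1$. Then
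$$\|\operatorname{Im}\zeta^{\otimes m}\|_F^2=\tfrac12(\|\zeta\|^{2m}-\operatorname{Re}u^m)\le\tfrac12(1-\operatorname{Re}u^m).$$
The tensors $T_{k,m}$ are real, so Cauchy–Schwarz gives
$$|\operatorname{Im}p_k(\zeta)|^2\le R^2\sum_{m\le M}(a_m+\varepsilon')\,\tfrac12(1-\operatorname{Re}u^m)\le R^2(V+M\varepsilon').$$
For small $\varepsilon'$, Lemma 10 therefore applies with $v=R\sqrt V+\varepsilon$.

*All neurons together.* Taylor's formula gives
$$e^{i\xi p_k}=\sum_{\nu<6}\frac{(i\xi p_k)^\nu}{\nu!}+\frac{(i\xi p_k)^6}{5!}\int_0^1(1-s)^5e^{is\xi p_k}\,ds.$$
The finite sum has $\gamma$-norm at most $C(1+|\xi|)^5$. By Lemma 10, the integral equals $\langle\bigoplus_\nu q^{\nu/2}x^{\otimes\nu},\Psi_k(w)\rangle$ for some $\Psi_k$ with $\|\Psi_k(w)\|\le Ce^{(v+\varepsilon)|\xi|}$. Also
$$p_k(x)^6=\Big\langle\Big(\bigoplus_{m\le M}x^{\otimes m}\Big)^{\otimes6},(B_kw)^{\otimes6}\Big\rangle.$$

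Tensor these two representations and give each neuron its own direct summand. The feature of $(x,k)$ lies in summand $k$ and has norm at most $C$. The feature of $w$ is $\bigoplus_k(B_kw)^{\otimes6}\otimes\Psi_k(w)$.

By (10), the block matrix with blocks $(B_kB_{k'}^*)^{\otimes6}$ has norm at most $C+H\cdot H^{-1}$. Hence $\sum_k\|B_kw\|^{12}\le C$, and
$$\gamma(e^{i\xi p})\le C(1+|\xi|)^6e^{(v+\varepsilon)|\xi|}\le Ce^{(R\sqrt V+3\varepsilon)|\xi|}.\qquad∎$$

### B.3 Proof of Theorem 2

Call $F(x,w)\in\mathbb R^H$ *tame* if $F=A(x)\Psi(w)$, where $\Psi$ takes values in a Hilbert space, $\|A(x)\|\le C$ and $\|\Psi(w)\|\le\|w\|$. A tame function has $\gamma(F)\le C$. Each $e^{[j]}$ is tame. Tameness is preserved by finite sums and by multiplication by bounded matrices depending on $x$. It is also preserved by two further operations.

*Entrywise products.* Suppose $\psi_k=\langle\Phi'(x,k),\Psi'(w)\rangle$ with $\|\Phi'\|\le C$ and $\|\Psi'\|\le1$. Then $\psi\odot F$ is obtained by applying to $\Psi'\otimes\Psi$ the operator with rows $\Phi'(x,k)\otimes A_k(x)$. Expanding $\Phi'$ in an orthonormal basis shows that
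$$\Big\|\sum_k\beta_k\Phi'(x,k)\otimes A_k\Big\|^2\le\|A\|^2\sum_k\beta_k^2\|\Phi'(x,k)\|^2\le C\|\beta\|^2.$$
So $\psi\odot F$ is tame.

*Multiplication by $H^{-1/2}W_\Delta$.* For $\beta\in\mathbb R^H$, define $A_\beta\Psi=H^{-1/2}\beta(A\Psi)^{\rm T}$. Since $\|A\|_F\le\sqrt H\|A\|$,
$$H^{-1/2}\beta^{\rm T}W_\Delta F=\langle W_\Delta,A_\beta\Psi\rangle,\qquad \|A_\beta\|_F\le C\|\beta\|,\qquad \|A_\beta\|\le C\|\beta\|/\sqrt H. \tag{11}$$
As $A_\beta$ is linear in $\beta$, the function $H^{-1/2}W_\Delta F$ is tame, with feature $W_\Delta\otimes\Psi/R$.

We now prove by induction on $j$ that $z_\Delta^{[j]}$ is tame and $\gamma(\psi^{[j]})\le C$, where
$$\psi^{[j]}=\int_0^1(1-s)\,\tau''(z^{[j]}+sz_\Delta^{[j]})\,ds.$$
These two facts imply that $r^{[j]}=\psi^{[j]}\odot z_\Delta^{[j]}\odot z_\Delta^{[j]}$ and $\tau_\Delta^{[j]}$ are tame.

Assume them below layer $j$. Then $z_\Delta^{[j]}$ is tame by (3). Fix $\varepsilon>0$ with $R\sqrt{V^{[j]}}+2D\varepsilon<\pi/2$, and consider the $2j$ nonlinear terms of (4).

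For a term of the first sum, write $z_\Delta^{[l-1]}=A\Psi$ and $\psi^{[l-1]}\odot z_\Delta^{[l-1]}=A'\Psi'$. Let $\beta$ be row $k$ of $J^{[j,l]}U^{[l]}$. The term equals
$$\langle\Psi,A^*\operatorname{diag}(\beta)A'\Psi'\rangle.$$
Since $\|\beta\|\le C$ and $\|\beta\|_\infty\le\delta$, this operator has Frobenius norm at most $C$ and operator norm at most $C\delta$. The terms of the second sum satisfy the same bounds by (11), with $\beta$ equal to row $k$ of $J^{[j,l]}$.

After rescaling the features by $R$, Lemma 9 applies to each term for large $H$. Also $\gamma(e^{i\xi z^{[j]}})=1$, since $z^{[j]}$ does not depend on $w$. With Lemma 11 and submultiplicativity, we obtain for $0\le s\le1$,
$$\gamma\big(e^{i\xi(z^{[j]}+sz_\Delta^{[j]})}\big)\le C\exp\big((R\sqrt{V^{[j]}}+2D\varepsilon)|\xi|\big).$$
Insert this in the Fourier representation
$$\tau''(z)=\int_{\mathbb R}\frac{i\xi^2}{2\sinh(\pi\xi/2)}\,e^{i\xi z}\,d\xi.$$
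By the choice of $\varepsilon$, the integral converges absolutely in the norm $\gamma$, and $\gamma(\psi^{[j]})\le C$.

This completes the induction. Finally, $f_\Delta$ is coordinate $0$ of the tame function $\tau_\Delta^{[D-1]}$. ∎

## C The Lower Bound

### C.1 Reading a Hidden Neuron from the Output

**Lemma 12.** *Fix a layer $j$ and $\kappa>0$. There are a real step $v$ with $\|v\|\le\kappa$ and a positive function $s(x)$, with $s(x)\ge H^{-3}$ whenever $|z_0^{[D-1]}(x)|\le\log H$, such that the following holds. Put*
$$K_\lambda(x,w)=\begin{cases}\lambda^{-1}\big(f(x;w+\lambda v)-f(x;w)\big)&\text{if }j<D-1,\\ f(x;w)&\text{if }j=D-1,\end{cases}$$
*extended by continuity to $\lambda=0$. Let $w$ be a complex step such that:*

- *$\|w\|=O(1)$, and $w$ vanishes above layer $j$;*
- *$\langle g_k^{[j']}(x),w\rangle=o(1)$ uniformly over $(j',k)\ne(j,0)$;*
- *$\zeta=z_0^{[j]}(x)+\langle g_0^{[j]}(x),w\rangle$ stays a fixed distance from the poles of tanh.*

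*Then for $|\lambda|\le1$, $K$ is holomorphic near $(\lambda,w)$, and uniformly*
$$K_\lambda(x,w)=s(x)\big(\tanh\zeta+o(1)\big).$$

*Proof.* If $j=D-1$, take $v=0$ and $s=1$, and apply Lemma 7.

Otherwise let $\beta(x)$ be row $0$ of $J^{[D-1,j+1]}(x)$, and fix any $x_0\in\mathbb X$. Since $\tau'>0$, each $\dot\Sigma^{[l]}$ has a positive minimum on $[-1,1]$. So Lemma 6(4) gives $\langle\beta(x),\beta(x_0)\rangle\ge c$ for all $x$.

Let $v$ add $\kappa3^{-D}\beta(x_0)$ to column $0$ of $W^{[j+1]}$. Because $|h_0^{[j+1]}|\le H^{-1/2}$, every $\langle g_k^{[j']}(x),v\rangle$ is $O(H^{-1/2})$. Lemma 7 therefore applies along the segment from $w$ to $w+\lambda v$. There, neuron $(j,0)$ has pre-activation $\zeta+o(1)$, and all other pre-activations move by $o(1)$.

It follows that $\beta(x)$ changes by $o(1)$ in norm, and $\tau'(z_0^{[D-1]})$ by a factor $1+o(1)$. By the chain rule, the derivative of $f$ in direction $v$ is $s(x)(\tanh\zeta+o(1))$, where
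$$s(x)=\kappa3^{-D}H^{-1/2}\,\tau'(z_0^{[D-1]}(x))\,\langle\beta(x),\beta(x_0)\rangle.$$
Integrate along the segment. The bound on $s$ follows from $\tau'(z)\ge e^{-2|z|}$. ∎

### C.2 Proof of Theorem 3

We may assume $\Gamma(R)<\infty$. Let $j$ maximise $V^{[j]}$, and write $a_m=a_m^{[j]}$ and $g=g_0^{[j]}$.

*Step 1: a pole inside the disc.* Since $R>R_\star$, there are $M$ and $\rho_0\in\mathbb C$ with $|\rho_0|<1$ such that
$$V_0=\sum_{m\le M}a_m(\operatorname{Im}\rho_0^m)^2>\frac{\pi^2}{4R^2}.$$
Put $c_m=\frac{\pi}{2V_0}\operatorname{Im}\rho_0^m$ and $\ell(\rho)=\sum_{m\le M}c_ma_m\rho^m$. Then
$$\operatorname{Im}\ell(\rho_0)=\frac\pi2,\qquad \sum_{m\le M}c_m^2a_m=\frac{\pi^2}{4V_0}<R^2.$$
With $z_*=-\operatorname{Re}\ell(\rho_0)$, the meromorphic function $\varphi=\tanh(z_*+\ell)$ has a pole at $\rho_0$, of some order $\nu$. It has no real poles.

Choose $\rho_1\in(|\rho_0|,1)$ so that no pole has modulus $\rho_1$. Let $\Omega$ be the disc $|\rho|<\rho_1$ with small closed discs about the poles removed. We take these small enough that $\Omega$ is connected and contains both the segment $I=[-\rho_1/2,\rho_1/2]$ and a circle $\mathcal C$ about $\rho_0$ enclosing no other pole. None of these choices depends on $H$.

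*Step 2: the steps.* For $y\in\mathbb X$, define
$$w(y)=\sum_{m\le M}c_m\Pi_mg(y).$$
This is a polynomial in $y$, and it vanishes above layer $j$. By (8), $\|w(y)\|\le R-\kappa$ for some fixed $\kappa>0$.

For a unit vector $x^\perp$ orthogonal to $x$ and complex $|\rho|<1$, put $y_\rho=\rho x+\sqrt{1-\rho^2}\,x^\perp$. We claim that, uniformly,
$$\|w(y_\rho)\|\le C,\qquad \langle g_k^{[j']}(x),w(y_\rho)\rangle=1_{(j',k)=(j,0)}\,\ell(\rho)+o(1). \tag{12}$$
For real $\rho$ this follows from (8). In general write $y_\rho=x\sin\vartheta+x^\perp\cos\vartheta$, with $|\operatorname{Im}\vartheta|\le1$. Both $w(y_\rho)$ and the error in (12) are trigonometric polynomials of degree at most $M$ in $\vartheta$. Their bounds for real $\vartheta$ extend to this strip at the cost of a constant factor.

Call $x$ *good* if $|z_0^{[j]}(x)-z_*|<\eta$ and $|z_0^{[D-1]}(x)|\le\log H$. For good $x$, average over uniform $x^\perp$ to define
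$$u_x(\rho)=s(x)^{-1}\,\mathbb E_{x^\perp}K_1(x,w(y_\rho)).$$
For small $\eta$, Lemma 12 and (12) show that $u_x$ is holomorphic on $\Omega$, with $|u_x-\varphi|\le C\eta+o(1)$. We can therefore fix $\eta$ so that every good $x$ satisfies
$$\sup_\Omega|u_x|\le C,\qquad \Big|\oint_{\mathcal C}(\rho-\rho_0)^{\nu-1}u_x(\rho)\,d\rho\Big|\ge c. \tag{13}$$
By Lemma 8, with high probability the good inputs have measure at least $1/(2\log H)$.

*Step 3: a factorisation gives a power series.* The steps $w(y)$ and $w(y)+v$ have length at most $R$. Hence
$$K_1(x,w(y))=\langle\Phi(x),\Psi(y)\rangle,\qquad \|\Phi\|\le1,\qquad \|\Psi\|\le G=2\Gamma(R)+2.$$
Project $\Psi$ onto the closed span of $\Phi(\mathbb X)$. It is then weakly continuous on a separable space, and so strongly measurable.

Parseval's identity gives $\int\sum_m\|\Pi_m\Psi\|^2\le G^2$. Thus some good $x$ satisfies $\sum_m\|\Pi_m\Psi(x)\|^2\le2G^2\log H$. Fix this $x$, and put
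$$b_m=s(x)^{-1}\langle\Phi(x),\Pi_m\Psi(x)\rangle,\qquad B(\zeta)=\sum_mb_m\zeta^m.$$
Cauchy–Schwarz gives
$$\sum_m|b_m||\zeta|^m\le H^4G\,(1-|\zeta|^2)^{-1/2}\qquad(|\zeta|<1). \tag{14}$$

By the Funk–Hecke formula, $u_x$ has Gegenbauer expansion $\sum_mb_mP_m$ on $(-1,1)$. Let $\zeta_\rho=\rho+i\sqrt{1-\rho^2}\,Y$. For real $\rho$ we have $1-|\zeta_\rho|^2=(1-\rho^2)(1-Y^2)$. So by (6) and (14), the expansion converges locally uniformly and
$$u_x(\rho)=\mathbb E\,B(\zeta_\rho)\qquad(-1<\rho<1).$$

Let $t_0=(1-\rho_1)/4$ and $\tilde u(\rho)=\mathbb E\big[B(\zeta_\rho)1_{|Y|\le t_0}\big]$. For $|\rho|<\rho_1$ and $|Y|\le t_0$, we have $|\zeta_\rho|\le\rho_1+\sqrt2\,t_0<1$. Hence $\tilde u$ is holomorphic on the whole disc $|\rho|<\rho_1$, and is bounded there by $CH^4G$. On the segment $I$,
$$|u_x-\tilde u|\le CH^4G\;\mathbb E\big[(1-Y^2)^{-1/2}1_{|Y|>t_0}\big]\le CH^4G\,e^{-cn}.$$

*Step 4: comparison.* We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. There is $\omega>0$, depending only on $\Omega$, $I$ and $\mathcal C$, such that a holomorphic function bounded by $A$ on $\Omega$ and by $A\varepsilon\le A$ on $I$ is bounded by $A\varepsilon^\omega$ on $\mathcal C$.

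Thus $|u_x-\tilde u|\le CH^4Ge^{-c\omega n}$ on $\mathcal C$. The contour integral in (13) vanishes for $\tilde u$, so $G\ge c'H^{-4}e^{c\omega n}$. Since $\log H=o(n)$, the theorem follows. ∎

## D Convergence of Power Series

*Proof of Theorem 1(a).* For each neuron, Shilton et al. (2023) form vectors $\phi$ and $\psi$ whose inner product is $z_{\Delta k}^{[j]}$. The neuron's features are
$$\bigoplus_{\nu\ge1}\frac{\tau^{(\nu)}(z_k^{[j]})}{\nu!}\phi^{\otimes\nu}\qquad\text{and}\qquad\bigoplus_{\nu\ge1}\psi^{\otimes\nu}.$$
For $j\ge1$, the vectors $\phi$ and $\psi$ contain, for each neuron $k'$ in the previous layer, a block holding that neuron's features with multipliers whose product is $U_{kk'}^{[j]}$. Scale factors and shadow weights cancel in every product of corresponding coordinates.

Let $u_k^{[j]}=\langle|\phi|,|\psi|\rangle$, and let $A_k^{[j]}$ be the same absolute pairing of the neuron's two features. Then
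$$A_k^{[j]}=\sum_{\nu\ge1}\frac{|\tau^{(\nu)}(z_k^{[j]})|}{\nu!}\big(u_k^{[j]}\big)^\nu,\qquad u_k^{[j]}\ge\sum_{k'}|U_{kk'}^{[j]}|\,A_{k'}^{[j-1]}.$$
Take the step in which every row of $W_\Delta^{[0]}$ is $RH^{-1/2}x^{\rm T}$ and all other entries vanish. Then $u_k^{[0]}\ge RH^{-1/2}$.

By Hoeffding's inequality, with high probability each layer has at least $cH$ neurons with $|z_k^{[j]}(x)|\le1$. Likewise, each row of the next weight matrix exceeds $1$ in modulus on a constant fraction of those neurons. Keeping only the term $\nu=1$ gives $\min_ku_k^{[j]}\ge c\sqrt H\min_ku_k^{[j-1]}$. Hence
$$u_0^{[D-1]}\ge cRH^{(D-2)/2}\ge c\log H.$$

With high probability this exceeds $|z_0^{[D-1]}-i\pi/2|$, the radius of convergence of tanh at the output neuron. So $A_0^{[D-1]}=\infty$. By Cauchy–Schwarz, the two features cannot both be square-summable. ∎

*Proof of Theorem 1(b).* Let $R<R'<R_{\rm T}$. By Lemma 6(5), $|\langle g_k^{[j]}(x),w\rangle|\le\pi/2-c$ on the complex ball of radius $R'$. By Lemma 7, $f$ is holomorphic on that ball, so the series converges.

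Now let $R_{\rm T}<R'<R$, and let $j$ maximise $\Theta^{[j]}(1)$. The function $\varphi(\lambda)=\tanh(\pi\lambda R'/(2R_{\rm T}))$ has a simple pole at $iR_{\rm T}/R'$, inside the unit disc. Choose $\Omega$ and $\mathcal C$ for this pole as in Appendix C.2.

By Lemma 8 there is an $x$ with $|z_0^{[j]}(x)|<\eta$. Let $w=R'g_0^{[j]}(x)/\|g_0^{[j]}(x)\|$. Lemma 6(5) and Lemma 12, with $\kappa=R-R'$, give
$$s(x)^{-1}K_\lambda(x,\lambda w)=\varphi(\lambda)+O(\eta)+o(1)\qquad\text{on }\Omega.$$
For small $\eta$, this has a nonzero integral over $\mathcal C$, and so has no holomorphic extension to the unit disc. Therefore one of $f(x;\lambda w)$ and $f(x;\lambda(w+v))$ has radius of convergence less than $1$. ∎

## E Case Study - Depth and Bias

*Proof of Proposition 4.* We have $V^{[0]}=1$, so $R_\star\le\pi/2$. Averaging over $\theta$, and using $\sin^2\le1$, gives
$$\tfrac12\big(\Theta^{[j]}(1)-\Theta^{[j]}(0)\big)\le V^{[j]}\le\Theta^{[j]}(1)-\Theta^{[j]}(0)\le\Theta^{[j]}(1)-\alpha^2. \tag{15}$$
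Thus $R_{\rm T}\le R_\star$, strictly if $\alpha>0$.

For $j\ge1$ let $q_j=\Sigma^{[j]}(1)-\alpha^2$. Since $\tau'^2\le1-\tau^2$,
$$\Theta^{[j]}(1)\le\alpha^2+q_j+(1-q_j)\Theta^{[j-1]}(1).$$
If $\alpha=0$, induction gives $\Theta^{[j]}(1)\le1$, so both radii equal $\pi/2$.

In general, let $Z$ be standard Gaussian. The bound $\tanh^2z\ge z^2/(1+z^2)$ and Cauchy–Schwarz give
$$q_j\ge\mathbb E\frac{\alpha^2Z^2}{1+\alpha^2Z^2}\ge\frac{\alpha^2}{1+3\alpha^2}.$$
Induction now gives $\Theta^{[j]}(1)\le2+3\alpha^2$. With $\Theta^{[0]}(1)=1+\alpha^2$, this proves both claims about $R_{\rm T}$.

Finally let $\alpha\ge1$ and $D\ge2$. Bounding the Gaussian density gives $\dot\Sigma^{[j]}(1)\le(\sqrt{2\pi}\,\alpha)^{-1}\int\tau'^2\le1/\alpha$. By (15),
$$V^{[j]}\le1+(2+3\alpha^2)/\alpha\le6\alpha.$$
In the other direction, for independent standard Gaussians $b$ and $Z$,
$$2V^{[1]}\ge\alpha^2\big(\dot\Sigma^{[1]}(1)-\dot\Sigma^{[1]}(0)\big)=\alpha^2\,\mathbb E_b\operatorname{Var}_Z\tau'(\alpha b+Z)\ge c\alpha.$$
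The last inequality holds because the variance is bounded below on the event $|\alpha b|\le1$, which has probability at least $c/\alpha$. Hence $R_\star\asymp\alpha^{-1/2}$. ∎
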